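# Projecting onto a Capped Convex Set: When Is There a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convex semialgebraic sets whose intersections with half-spaces have a closed-form Euclidean projection. Their boundary pieces of dimension two or more must come from a short explicit list. In particular, in dimension at least four, circular cones are the only smooth cones with this property, and ellipsoids of revolution are the only smooth bodies. The proof rests on two results about arbitrary real algebraic varieties. First, the nearest-point problem on a generic hyperplane section always has the full symmetric group as its Galois group. Second, we classify the varieties of dimension at least two for which this problem has degree at most four. As an application, we show that projecting onto a generically capped cone of $p\times p$ semidefinite matrices requires solving an equation of degree at least $\binom{p}{\lfloor p/2\rfloor}$. For $p\ge3$, no finite number of $p\times p$ eigendecompositions suffices.

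## 1 Introduction

A projection method is only as fast as its projection step. Feasible sets often arise by adding one linear inequality to a convex set $K$ whose projection is known. We call $K\cap\{x\mid a\cdot x\le c\}$ a *cap* of $K$. In perspective relaxations [11], for example, the bound on an indicator variable caps a rotated second-order cone (RSOC). Goldberg and Zagdoun [9] showed that one cubic equation gives the projection onto this set, and they noted that intersection usually destroys closed forms. For general $K$, the projection of $u$ onto a cap is $P_K(u-\lambda a)$, where the multiplier $\lambda\ge0$ is found by a numerical search. We ask when a formula can replace this search.

Positive results have been obtained set by set. Bauschke, Bui and Wang [3] treat intersections of cones with balls and spheres. Reductions to scalar equations are known for perspective cones [5] and for affine slices of the second-order cone [15].

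Negative results use Galois theory, following Bajaj [2]. The Euclidean distance (ED) degree of Draisma et al. [7] counts the complex critical points of a nearest-point problem, and it has been studied under linear constraints in [16]. A large ED degree does not exclude a formula. Duff [8] gives a surface of revolution of ED degree eight whose nearest-point problem is solvable by radicals. Deciding whether a formula exists therefore requires the Galois group.

Our main result classifies the convex semialgebraic sets whose caps have a closed-form projection. We show that one generic linear equation destroys all special Galois structure, for every real variety, without smoothness or transversality assumptions. We then find all varieties for which the resulting degree is at most four. To our knowledge these statements are new. The method of combining double transitivity with a transposition is due to Harris [12]. Section 2 states and proves the results, Section 3 applies them to conic optimization, and the appendices treat three special families.

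### 1.1 Definitions

A *real variety* $X\subseteq\mathbb C^n$ is an irreducible variety whose real points are Zariski dense. We write $m=\dim X$. The dot product is extended bilinearly, and $|x|^2=x\cdot x$.

Let $X^\circ$ be the set of smooth points at which the dot product is nondegenerate on the tangent space $T_x$. It contains all real smooth points. Put $N_x=T_x^\perp$. For $\nu\in N_x$, the shape operator $A_\nu$ on $T_x$ is given by $\xi\cdot A_\nu\xi=\nu\cdot \mathrm{II}(\xi,\xi)$, where $\mathrm{II}$ is the second fundamental form. Set
$$Z=\{(x,\nu)\mid x\in X^\circ,\ \nu\in N_x\},\qquad \psi(x,\nu)=x+\nu .$$
The point $x$ is *critical* for $v=x+\nu$. It is *nondegenerate* if $B=I-A_\nu$ is invertible. In that case $x$ is locally an analytic function of $v$, and its Jacobian $M$ equals $B^{-1}$ on $T_x$ and zero on $N_x$. Since $\nu\cdot dx=0$, we have $x=\nabla g(v)$ for $g=v\cdot x-\frac12|x|^2$. The degree and Galois group of $\psi$ are the *ED degree* and *ED group* of $X$.

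For $m\ge1$, the critical points of the distance from $u$ to $X\cap\{a\cdot x=c\}$ solve
$$x+\nu+\lambda a=u,\qquad a\cdot x=c,\qquad (x,\nu)\in Z. \tag{1}$$
The *cap degree* $d=d(X)$ is the number of solutions for generic $(u,a,c)$. The solutions for all data form the irreducible variety $W=\{(x,\nu,\lambda,a)\}$, of dimension $2n+1$. Generically $a\notin N_x$, so distinct solutions have distinct $x$.

An analytic germ is *$k$-explicit* if it is built from the variables and complex constants by finitely many arithmetic operations, radicals, exponentials, logarithms, and roots of polynomials of degree at most $k$. A map is $k$-explicit if its germs at a dense set of points are, so case distinctions are allowed. A *closed form* is a $4$-explicit map. We use two known results.

- **(F1)** An algebraic function of any number of variables is $k$-explicit if and only if its Galois group has a subnormal series whose factors are abelian or embed in $S_k$ [14]. Thus a closed form exists exactly when the group is solvable. The group $S_d$ with $d\ge5$ requires $k\ge d$.
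- **(F2)** The Galois group of the generic hyperplane section of an irreducible curve of degree $d$ is $S_d$ [1, Ch. III].

Let $K\subseteq\mathbb R^n$ be nonempty, closed, convex and semialgebraic. There are finitely many disjoint connected open sets $U_i$, with dense union, on which $P_K$ is analytic of constant rank [4]. The Zariski closures $X_i$ of the sets $P_K(U_i)$ are real varieties, which we call the *strata* of $K$. We may assume $P_K(U_i)\subseteq X_i^\circ$. For $v\in U_i$, the point $P_K(v)$ is then critical for $v$ on $X_i$. For example, the strata of the capped RSOC are $\mathbb R^n$, the cone, the capping hyperplane, a paraboloid, and the apex.

The *cap projection* of $K$ is the map
$$(u,a,c)\mapsto P_{K\cap\{a\cdot x\le c\}}(u),$$
defined when $a\ne0$ and $a\cdot x<c$ for some $x\in K$.

## 2 Projecting onto a Capped Convex Set

### 2.1 The Sets with a Closed-Form Projection

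Call an irreducible real hypersurface of $\mathbb R^q$, $q\ge3$, *admissible* if, after a rigid motion, it is one of the following.

- **(a)** A quadric of revolution, $x_1^2+\dots+x_{q-1}^2+\beta x_q^2+\gamma x_q+\delta=0$.
- **(b)** A product $X_0\times\mathbb R^j$ with $j\ge0$, where $X_0$ is a sphere, a circular cone, a quadratic cone in $\mathbb R^3$, a plane conic, or a semicubical parabola (an affine image of the plane curve $y^2=z^3$).

**Table 1.** Summary of notation.

| Symbol | Meaning |
|---|---|
| $T_x,\ N_x$ | tangent and normal spaces of $X$ |
| $A_\nu,\ B,\ M$ | shape operator, $I-A_\nu$, Jacobian of a critical point |
| $Z,\ \psi$ | normal bundle and the map $(x,\nu)\mapsto x+\nu$ |
| $d$ | cap degree, the number of solutions of (1) |
| $\Gamma_\ell$ | curve of points whose normal space meets the line $\ell$ |

**Theorem 1.** *The cap projection of $K$ has a closed form if and only if every stratum of $K$ is one of the following:*

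1. *an affine space;*
2. *a curve of degree at most four with solvable ED group;*
3. *an admissible hypersurface of its own affine hull.*

*If some stratum of dimension at least two is not of this kind, then there is a nonempty open set of caps, almost every one of which has no closed-form projection as a function of $u$ alone.*

A finite formula made of arithmetic, radicals and sign tests has a semialgebraic graph. For such formulas, the assumption that $K$ is semialgebraic is therefore automatic. Theorem 1 follows from the next two results.

**Theorem 2.** *For every real variety of dimension $m\ge1$, the Galois group of (1) over $\mathbb C(u,a,c)$ is $S_d$. If $m\ge2$, the group over $\mathbb C(u)$ is also $S_d$ for every fixed $(a,c)$ outside a proper algebraic subset.*

**Theorem 3.** *A real variety of dimension $m\ge2$ has $d\le4$ if and only if it is an affine space, an admissible hypersurface of its affine hull, or a quadric surface.*

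### 2.2 Key Lemmas and Technical Results

Throughout, $X$ is a real variety with $m\ge2$. The first two lemmas determine the Galois group. They use the classical fact that a real submanifold of dimension at least two, all of whose shape operators are scalar, is part of an affine space or a round sphere [6].

**Lemma 4.** *If $X$ is neither an affine space nor a sphere, the Galois group of (1) is doubly transitive.*

*Proof.* Let $Y$ be the variety of ordered pairs of distinct solutions with the same generic data. We show that $Y$ is irreducible. Each component of $Y$ has dimension $2n+1$ and dominates $W$ under both projections. With $w=x_1-x_2\ne0$, the two systems give
$$(\lambda_2-\lambda_1)a=w+\nu_1-\nu_2,\qquad a\cdot w=0 .$$

Suppose $\lambda_1=\lambda_2$ on a component. Then $v=u-\lambda_1a$ is generic, so it has finitely many critical points. The parameters $v$, $a\in w^\perp$ and $\lambda_1$ account for only $2n$ dimensions, a contradiction.

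Hence $a$ is determined by the other unknowns. The components of $Y$ are therefore birational to varieties $G\times\mathbb C^2$, where the $G$ are distinct components of the hypersurface
$$w\cdot(w+\nu_1-\nu_2)=0\quad\text{in } Z\times Z .$$
This equation is affine in $(\nu_1,\nu_2)$. Over the open set where $w\notin T_{x_1}\cap T_{x_2}$, it defines an affine bundle, which gives at most one component.

Any other $G$ lies over a subvariety of $X^\circ\times X^\circ$ of dimension at least $2m-1$, on which $w\in T_{x_1}$ and $w\cdot w=0$. This subvariety dominates the first factor. So for a generic real $x_1$, the variety $X$ meets the cone
$$x_1+\{w\in T_{x_1}\mid w\cdot w=0\}$$
in dimension $m-1$. The cone is irreducible if $m\ge3$, and is a pair of conjugate lines if $m=2$. Since $X$ is real, it contains the whole cone. Thus $\mathrm{II}(w,w)=0$ whenever $w\cdot w=0$, and all shape operators are scalar. This contradicts the hypothesis. ∎

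**Lemma 5.** *If $X$ is neither an affine space nor a sphere, there is a hypersurface germ $c=c_0(u,a)$ with $\nabla_uc_0\ne0$, around whose generic point the monodromy of (1) is a transposition.*

*Proof.* We first find two solutions that merge, and then show that no other solution is ramified along the same hypersurface.

Some real shape operator is not scalar. After scaling its normal vector $\nu$, the matrix $B=I-A_\nu$ is invertible and indefinite. Choose a real $\xi\ne0$ with $\xi\cdot B\xi=0$, and put $a=B\xi+t\nu$ with $t$ real. Then $Ma=\xi$ and $a\cdot Ma=0$.

Near $u=x+\nu$, $\lambda=0$, the functions $(u,a,\lambda)$ are coordinates on $W$, and $c=a\cdot\nabla g(u-\lambda a)$. At our point,
$$c_\lambda=-a\cdot Ma=0,\qquad c_{\lambda\lambda}=g'''(a,a,a).$$
The critical point $x$ is constant along the line $x+\mathbb C\nu$. Differentiating $M$ along this line shows that $g'''(\nu,\cdot,\cdot)$ equals $B^{-1}A_\nu B^{-1}$ on $T_x$ and vanishes on $N_x$. Therefore
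$$g'''(a,a,a)=g'''(B\xi,B\xi,B\xi)+3t\,\xi\cdot A_\nu\xi,\qquad \xi\cdot A_\nu\xi=|\xi|^2>0 .$$
Choose $t$ so that $c_{\lambda\lambda}\neq0$. The map from $W$ to the data then has a fold: exactly two solutions near this point merge along a hypersurface $c=c_0(u,a)$. Here $\nabla_uc_0=Ma=\xi$.

Now take $(u,a)$ generic nearby, and write
$$\xi=\nabla_uc_0,\qquad \zeta=\nabla_ac_0,\qquad s=c-c_0 .$$
We still have $\xi\cdot\xi\ne0$. Each of the $d$ solutions has a Puiseux expansion in $s$, with coefficients analytic in $(u,a)$. By (1), its critical value $F=\frac12|x-u|^2$ satisfies
$$dF=(u-x)\cdot du+\lambda x\cdot da-\lambda\,dc .$$
In the variables $(u,a,s)$ this gives
$$\lambda=-F_s,\qquad u-x=\nabla_uF+\lambda\xi,\qquad \lambda(x-\zeta)=\nabla_aF,\qquad |u-x|^2=2F. \tag{2}$$

Suppose $F$ contains a nonzero exponent below $1$, and let $\beta$ be the smallest one. Then $u-x$ begins with a nonzero multiple of $s^{\beta-1}\xi$. So $|u-x|^2$ has order $2\beta-2<\min(\beta,0)$, which contradicts (2). Hence every solution has a finite limit $(x_*,\lambda_*)$ as $s\to0$.

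By (2), $F$ determines the solution. A ramified solution therefore has a smallest non-integer exponent $\gamma>1$ in $F$. The first non-integer terms of $\lambda$ and $x$ are $ls^{\gamma-1}$ and $-ls^{\gamma-1}\xi$, for some $l\ne0$. Comparing coefficients of $s^{\gamma-1}$ in the last two equations of (2) gives
$$x_*=\zeta+\lambda_*\xi,\qquad \xi\cdot(u-x_*)=0 .$$
Since $\xi\cdot\xi\ne0$, these equations determine $(x_*,\lambda_*)$. All ramified solutions thus tend to the same point of $W$. That point is the fold, so there are exactly two of them. ∎

The remaining lemmas bound $d$ from below. For a line $\ell$, let $\Gamma_\ell$ be the closure of the image of $\psi^{-1}(\ell)$ in $X$.

**Lemma 6.** *For generic $\ell$, the curve $\Gamma_\ell$ is irreducible of degree $d$. For every line $\ell$ and every hyperplane $H$, the system*
$$(x,\nu)\in Z,\qquad \psi(x,\nu)\in\ell,\qquad x\in H \tag{3}$$
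*has at most $d$ isolated solutions. The bound also holds on any smooth variety birational to $Z$ on which $x$ and $\psi$ are regular.*

*Proof.* Let $\ell=\{u-\lambda a\}$ be generic. The curve $\psi^{-1}(\ell)$ is irreducible by Bertini's theorem [13, Thm. 6.3]. It maps birationally onto $\Gamma_\ell$, because generically $a\notin N_x$. The function $a\cdot x$ has degree $d$ on it. It suffices to show that no coordinate of $x$ has a pole of higher order than $a\cdot x$.

Regard $g(u-\lambda a)$ as a function of $(u,a,\lambda)$. Then
$$x=\nabla_ug,\qquad a\cdot x=-g_\lambda,\qquad \lambda x=-\nabla_ag .$$
At a finite point $\lambda_0(u,a)$, expand $g$ in powers of $\lambda-\lambda_0$, and let $\beta$ be the smallest nonzero exponent. Then $a\cdot x$ has order $\beta-1$, and $x$ has order at least $\min(0,\beta-1)$.

At $\lambda=\infty$, let $\beta$ be the largest nonzero exponent. Then $a\cdot x$ grows exactly like $\lambda^{\beta-1}$, while $x=O(\lambda^{\max(\beta,0)-1})$. If an expansion has no nonzero exponent, $x$ is bounded. This proves the first claim.

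System (3) has as many equations as unknowns, so its isolated solutions persist when $(\ell,H)$ is perturbed. For generic $(\ell,H)$ there are $d$ solutions, and they avoid any fixed proper subvariety. The other claims follow. ∎

**Lemma 7.** *Let $X\subset\mathbb C^n$ be a hypersurface of degree at least three. Then $d\ge\deg X+1$. If $d\le4$, then $X$ is a cylinder over a semicubical parabola.*

*Proof.* For generic $\ell$, the $\deg X$ points of $X\cap\ell$ lie on $\Gamma_\ell$. So the affine span $\Pi$ of $\Gamma_\ell$ contains $\ell$, and $k=\dim\Pi\ge2$. A hyperplane of $\Pi$ through $\ell$ and $k-2$ general points of $\Gamma_\ell$ shows that
$$d\ge\deg X+k-2 .$$

The space $\Pi$ contains the normal line at a general point of $\Gamma_\ell$, and $\ell$ can be chosen to meet two generic normals. If $k=2$, any two normals are therefore coplanar. Pairwise coplanar lines lie in one plane or pass through one projective point. The normals fill a dense subset of $\mathbb C^n$, and $n\ge3$, so they are concurrent. Then $X$ is a sphere or a hyperplane, which is excluded.

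Hence $k\ge3$. If $d\le4$, then $\deg X=k=3$ and $d=4$. Appendix B completes this case. ∎

Higher codimension requires a count of the solutions of (3) near a tangent hyperplane. Let $x$ be nondegenerate and critical for $v$, and let $0\ne\mu\in N_x$. For $\delta_0,\delta_1,b\in\mathbb C^n$, define
$$y(\lambda)=(B-\lambda A_\mu)^{-1}\pi_x(\delta_0+\lambda\delta_1),\qquad R_x(\lambda)=\tfrac12\,y\cdot A_\mu y+b\cdot y ,$$
where $\pi_x$ is the orthogonal projection onto $T_x$. The degree of the rational function $R_x$ is lower semicontinuous in the parameters. A lower bound attained for one choice thus holds for generic choices.

**Lemma 8.** *Let $\ell=v+\mathbb C\mu$ and $H=x+\mu^\perp$.*

*(a) If (3) has an isolated solution at a point other than $x$, then $d\ge\deg R_x+1$.*

*(b) Suppose $x'\ne x$ is also nondegenerate and critical for $v$, that $\mu\in N_{x'}$, and that $\mu$ and $b$ are orthogonal to $x-x'$. Then $d\ge\deg R_x+\deg R_{x'}$.*

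*Proof.* Perturb the line to $v+\lambda\mu+\varepsilon(\delta_0+\lambda\delta_1)$, and the hyperplane to
$$\{z\mid(\mu+\varepsilon b)\cdot(z-x)=\varepsilon^2\gamma\}.$$
Away from the zeros of $\det(B-\lambda A_\mu)$, the critical point near $x$ is $z=x+\varepsilon y+O(\varepsilon^2)$. By the definition of $\mathrm{II}$,
$$\mu\cdot(z-x)=\tfrac12\varepsilon^2\,y\cdot A_\mu y+O(\varepsilon^3).$$
The hyperplane equation becomes $R_x(\lambda)=\gamma+O(\varepsilon)$. For generic $\gamma$ and small $\varepsilon\neq0$, this gives $\deg R_x$ simple solutions near $x$.

In (a), the additional solution persists. In (b), the perturbed hyperplane has the same equation with $x'$ in place of $x$, so the same count applies there. Lemma 6 gives both bounds. ∎

The next lemma uses the classical curvature-sphere construction of submanifold geometry (see [6]).

**Lemma 9.** *If $X$ is not an affine space, there is a nonempty open set $U\subseteq\mathbb R^n$ on which there are two distinct, real, nondegenerate critical points $x_0(v)$ and $x_1(v)$, with $B\succ0$ at $x_0$.*

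*Proof.* On the real part of $Z$, let $\kappa$ be the largest eigenvalue of $A_\nu$. It is homogeneous in $\nu$ and positive somewhere. Near a general point of $\Sigma=\{\kappa=1\}$, the function $\kappa$ is analytic and $\Sigma$ is a hypersurface. Moreover, $\psi$ maps $\Sigma$ with constant rank $n-1-j$ onto a manifold $\Phi$. On the side $\kappa<1$ we have $B\succ0$.

If $j=0$, then $\ker d\psi$ is one-dimensional and transversal to $\Sigma$. So $\kappa$ is simple, and $\det B$ vanishes to first order. Thus $\psi$ is a fold, and the two sides of $\Sigma$ supply $x_0$ and $x_1$.

Let $j\ge1$. On $Z$ we have $\nu\cdot dv=d(|\nu|^2/2)$, where $v=x+\nu$. Hence $|\nu|^2/2$ descends from $\Sigma$ to a function on $\Phi$, whose gradient is the component of $\nu$ tangent to $\Phi$. The remaining component $\nu^\perp$ has constant length on each fiber of $\Sigma\to\Phi$, and it lies in a space of dimension $j+1$. Each fiber is therefore an open piece of a round $j$-sphere.

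These spheres form a connected analytic manifold. By analytic continuation, a dense open subset of it lies in $Z$. Choose $z\in\Sigma$ whose antipode $z'$, obtained by negating $\nu^\perp$, also lies in $Z$.

In tubular coordinates around $\Phi$, the map
$$((x,\nu),t)\mapsto\psi(x,(1-t)\nu)=v-t\nu$$
has normal component $-t\nu^\perp+O(t^2)$. It therefore lifts, near $(z,0)$ and near $(z',0)$, to local diffeomorphisms into the real blow-up of $\mathbb R^n$ along $\Phi$. These two points have the same image. Points near $(z,0)$ with $t>0$ supply $x_0$, and their partners near $(z',0)$ supply $x_1$. ∎

**Lemma 10.** *If $d\le4$, then $X$ is an affine space or a hypersurface of its affine hull.*

*Proof.* Let $\rho$ be the generic rank of the linear map $\mu\mapsto A_\mu$. If $\rho=0$, then $X$ is an affine space.

**Case 1: $\rho=1$.** Write $\mathrm{II}=h\,\eta$, where $h$ is a scalar bilinear form and $\eta$ is a unit normal field. For a normal $\mu\perp\eta$, the Codazzi equation says that the one-form $\mu\cdot d\eta$ has zero wedge product with every $h(\cdot,\xi)$. If $h$ has rank at least two, this one-form vanishes. Then $T_x+\mathbb R\eta$ is constant, and $X$ lies in an affine space of dimension $m+1$. Appendix C treats rank one.

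**Case 2: $\rho\ge2$.** We derive a contradiction in three steps.

*Step 1: generically $\deg R_x\ge4$.* At a generic real point, a generic real $A_\mu$ has two distinct nonzero eigenvalues. Otherwise $rA_\mu^2=(\operatorname{tr}A_\mu)A_\mu$ identically, where $r$ is the generic rank of $A_\mu$. Then $A_\mu=0$ whenever its trace vanishes, which gives $\rho\le1$.

With $v=x$, each of these two eigenvalues gives a double pole of $R_x$. Hence $\deg R_x\ge4$ for generic $v\in x+N_x$ and generic $\mu,\delta_0,\delta_1,b$.

*Step 2: two critical points share almost all their normals.* Take $U$, $x_0$ and $x_1$ from Lemma 9. Shrink $U$ so that both points are generic in $X$. Put
$$w=x_0-x_1,\qquad N'=N_{x_1}\cap w^\perp .$$
We claim that $N'\subseteq N_{x_0}$ for every $v\in U$.

Suppose a real $\mu\in N'$ is not in $N_{x_0}$. Since $B\succ0$ at $x_0$, we have $\mu\cdot M\mu>0$ there. So $x_0$ is a simple solution of (3) for $\ell=v+\mathbb C\mu$ and $H=x_1+\mu^\perp$. This solution persists when $v\in x_1+N_{x_1}$ and $\mu\in N_{x_1}$ are perturbed to generic values. Step 1 and Lemma 8(a) then give $d\ge5$. This proves the claim.

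Thus $N'$ has codimension at most one in both normal spaces. Since $\rho\ge2$, a generic real $\mu\in N'$ has $A_\mu\neq0$ at both points.

*Step 3: counting at both points.* We choose $v$ and such a $\mu$ so that, at $x_0$:

$(*)$ $A_\mu$ is not a multiple of $B$, and if $A_\mu$ is singular, its kernel contains a vector not parallel to $w$.

Suppose first that $N_{x_0}=N_{x_1}$ for some $v$. Then $w$ is normal, so no nonzero tangent vector is parallel to it. Moving $v$ within the common normal space fixes both points and varies $B$ in $\rho\ge2$ dimensions. This gives $(*)$.

Otherwise $N'=N_{x_0}\cap N_{x_1}$ is a hyperplane of $N_{x_1}$ for all $v\in U$, and $w\notin T_{x_1}$. Move $v$ in a direction of $N_{x_1}\setminus N'$. Then $x_1$ is fixed, and $x_0$ moves with a velocity $e\neq0$ orthogonal to $N'$. The component of $w$ in $N_{x_1}$ therefore keeps its direction, so $N'$ is constant. Each $\mu\in N'$ remains normal along the path of $x_0$, and hence $A_\mu e=0$.

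If $e$ were always parallel to $w$, the path would lie on a line through $x_1$. That line would lie in $X$, contradicting $w\notin T_{x_1}$. So $(*)$ holds at some point of the path.

Now diagonalize $B\succ0$ and $A_\mu$ simultaneously at $x_0$, and take $\delta_0$, $\delta_1$ and $b\in w^\perp$ generic. Each distinct nonzero eigenvalue of $B^{-1}A_\mu$ gives a double pole of $R_{x_0}$. By $(*)$, either there are two such eigenvalues, or there is one and the kernel of $A_\mu$ gives a pole at infinity. Thus $\deg R_{x_0}\ge3$.

At $x_1$, take $\delta_0=b=0$ and $\delta_1$ generic. Then $R_{x_1}$ is nonzero and has a double zero at $\lambda=0$. So $\deg R_{x_1}\ge2$, and the same holds for generic parameters. Lemma 8(b) gives $d\ge5$, a contradiction. ∎

### Proof of Theorem 2

For $m=1$, the solutions of (1) correspond to the points of a hyperplane section, so (F2) applies. Let $m\ge2$. An affine space has $d=1$. A sphere has $d=2$, and its generic sections are irreducible, so the group is $S_2$.

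In all other cases, the group is doubly transitive by Lemma 4 and contains a transposition by Lemma 5. It is therefore $S_d$.

Over a Zariski-open set of parameters $(a,c)$, the complement of the discriminant is a locally trivial fibration. The monodromy group in $u$ is thus a normal subgroup of $S_d$. Since $\nabla_uc_0\ne0$, for generic $(a,c)$ it contains the transposition of Lemma 5. Hence it equals $S_d$. ∎

### Proof of Theorem 3

The cap degree can be computed within the affine hull of $X$. By Lemmas 10 and 7, a nonlinear $X$ with $d\le4$ is a quadric hypersurface of its hull or a cylinder over a semicubical parabola. Appendix A shows that the quadrics with $d\le4$ are exactly those listed.

A generic section of a semicubical cylinder is an affine image $x(t)$ of $(t^2,t^3)$, possibly multiplied by a linear space. The polynomial $(x(t)-u)\cdot x'(t)$ is $t$ times a quartic, and $t=0$ is the cusp. Hence $d\le4$. ∎

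### Proof of Theorem 1

By the optimality conditions, the cap projection is
$$x^*=P_K(u-\lambda a),\qquad \lambda\ge0,\quad a\cdot x^*\le c,\quad \lambda(a\cdot x^*-c)=0 .$$
We first show that it has a closed form exactly when
$$\text{every stratum of positive dimension has a solvable ED group and } d\le4. \tag{4}$$

**Case 1: the cap is inactive.** On the open set where $u\in U_i$ and $a\cdot P_K(u)<c$, we have $x^*=P_K(u)$. By (F1), this has a closed form exactly when the ED group of $X_i$ is solvable.

**Case 2: the cap is active.** Let $\dim X_i\ge1$. Choose $v\in U_i$, $\lambda>0$, and $a$ with $a\cdot P_K'(v)a\ne0$. The map
$$(v,a,\lambda)\mapsto(v+\lambda a,\ a,\ a\cdot P_K(v))$$
is a local diffeomorphism there. So on a nonempty open set of data, $x^*$ is a branch of (1) for $X_i$. By Theorem 2 and (F1), a closed form requires $d(X_i)\le4$.

Conversely, for generic $(u,a)$, the line $u-\mathbb Ra$ lies in $\bigcup U_i$ except at finitely many points. These points and the zero-dimensional strata account for finitely many values of $c$. For generic active data, $x^*$ is therefore a branch of (1) for a stratum of positive dimension. Under (4), it has degree at most four.

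It remains to identify the strata satisfying (4). For a curve, $d$ is its degree. In higher dimension we apply Theorem 3. Admissible hypersurfaces have ED degree at most four, by Appendix A and the computation above. The other quadric surfaces have nonsolvable ED groups, again by Appendix A. This proves the equivalence.

For the last assertion, a nonsolvable ED group obstructs every fixed cap that meets the open set in Case 1. If $d(X_i)\ge5$ and $\dim X_i\ge2$, the second part of Theorem 2 obstructs almost every fixed cap that meets the open set in Case 2. ∎

## 3 An Application to Conic Optimization

Circular cones, including the RSOC, have cap degree four. The cap in [9] is parallel to a generator, so its section is a paraboloid, of ED degree three. This explains the cubic equation found there. Among smooth sets, such behavior is nearly unique.

**Corollary 11.** *Let $n\ge3$, and let $K$ be closed, convex and semialgebraic with nonempty interior.*

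*(a) If $K$ is compact with $C^\infty$ boundary, its cap projection has a closed form if and only if $K$ is an ellipsoid of revolution.*

*(b) If $K$ is a pointed cone whose boundary is $C^\infty$ away from the apex, its cap projection has a closed form if and only if $K$ is circular, or $n=3$ and $K$ is quadratic.*

*Proof.* A $C^\infty$ semialgebraic manifold is analytic [4, Prop. 8.1.8]. The boundary, without the apex, is connected, so its Zariski closure $X$ is irreducible. It is the only stratum apart from $\mathbb R^n$ and the apex. If $X$ were a hyperplane or a cylinder, the boundary would contain a line. The remaining admissible hypersurfaces give the stated sets, and Theorem 1 applies in both directions. ∎

Theorem 1 also excludes the three-dimensional power cones with rational exponent other than $1/2$. Each has a boundary stratum of degree at least three that is not a cylinder. For the semidefinite cone the obstruction is much larger.

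**Corollary 12.** *Let $p\ge3$ and $k<\max\{5,\binom p{\lfloor p/2\rfloor}\}$. For almost all $(A,c)$ in a nonempty open set, the Frobenius projection onto*
$$\{S\in\mathbb S^p\mid S\succeq0,\ \langle A,S\rangle\le c\}$$
*is not $k$-explicit. In particular, it cannot be computed by finitely many elementary operations and $p\times p$ eigendecompositions.*

*Proof.* The strata include the varieties $X_r$ of symmetric matrices of rank at most $r$, for $1\le r<p$. A generic matrix has $\binom pr$ critical points on $X_r$, obtained by keeping $r$ terms of its spectral decomposition. Along a generic line $U-\lambda A$, each of them tends to infinity with $\lambda$. Lemma 6 gives $d(X_r)\ge\binom pr$, and Theorem 3 gives $d(X_{p-1})\ge5$.

Now apply Theorem 2 and (F1), as in Case 2 of the proof of Theorem 1. An eigendecomposition uses only square roots and equations of degree at most $p$, and $k=p$ satisfies the stated bound. ∎

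Genericity is needed here. With $A=I$, the projection reduces to a piecewise affine operation on the eigenvalues.

**Corollary 13.** *Let $X$ be a real variety of dimension $m\ge1$. The nearest-point problem has full symmetric Galois group in each of the following settings:*

*(a) on the section of $X$ by a generic affine subspace of codimension $j$, where $1\le j<m$;*

*(b) on $X$ itself, in the metric $I+aa^\top$ with $a$ generic.*

*Proof.* For (a), take a generic real subspace of codimension $j-1$ through a real smooth point. The section is a real variety, by Bertini's theorem, and Theorem 2 applies to it. Such subspaces are Zariski dense, and the group is constant on a Zariski-open set of subspaces. For (b), apply Theorem 2 to the section $x_{n+1}=a\cdot x+c$ of $X\times\mathbb C$. ∎

Part (a) covers low-rank approximation with generic linear constraints, whose degrees are studied in [16].

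## 4 Conclusions and Future Work

For generic caps, the cap degree is exactly the degree of the equation that must be solved, as soon as it is at least five. Outside the sets of Theorem 1, no closed form can replace the search for the multiplier.

Three questions remain. For one-dimensional strata we give a criterion rather than a list. Special caps, such as the trace cap, can be easier than generic ones, and we do not classify them. Finally, we do not treat formulas with exponentials and logarithms for sets that are not semialgebraic, such as the exponential cone.

## Appendix A: Quadrics

After a rigid motion, a quadric $x\cdot Qx+2b\cdot x+\gamma=0$ is central ($b=0$, $\gamma\ne0$), a cone ($b=0$, $\gamma=0$), or a paraboloid ($Qb=0$, $b\ne0$). Each type may have a linear factor $\mathbb R^j$.

Let $\alpha_1,\dots,\alpha_k$ be the distinct nonzero eigenvalues of $Q$, and let $u_i$ be the components of $u$ in their eigenspaces. For generic $u$, the critical points are $x=(I+tQ)^{-1}(u-tb)$, where
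$$\sum_{i=1}^k\frac{\alpha_i|u_i|^2}{(1+t\alpha_i)^2}+2b\cdot u-2t|b|^2+\gamma=0. \tag{5}$$
The roots are simple, since the quantities $|u_i|^2$ vary freely. There are $2k$, $2k-2$ and $2k+1$ roots for the three types, respectively. In particular, admissible quadrics have ED degree at most four.

**Cap degree.** Let $n\ge3$. Let $r$ be the number of distinct eigenvalues of $Q$, including zero, and let $s$ be the number of multiple nonzero eigenvalues. The restriction of $Q$ to a generic real hyperplane keeps the multiple eigenvalues. It also gains $r-1$ simple nonzero eigenvalues, which strictly interlace the old ones.

Write $X=X_0\times\mathbb R^j$ with $j$ maximal. A generic section has the same type as $X_0$ if $j\ge1$, and it is central if $j=0$. Hence
$$d=2(r-1+s)+\epsilon,$$
where $\epsilon=-2$ for a cone with $j\ge1$, $\epsilon=1$ for a paraboloid with $j\ge1$, and $\epsilon=0$ otherwise.

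If $j=0$, then $d\le4$ means $r+s\le3$. This gives the quadrics of revolution and the quadric surfaces in $\mathbb R^3$.

If $j\ge1$, then $r=k+1$. The real irreducible possibilities for $X_0$ with $d\le4$ are:

| Type | Condition | $X_0$ |
|---|---|---|
| central | $k+s\le2$ | sphere or conic |
| cone | $k+s\le3$ | circular cone, or quadratic cone in $\mathbb R^3$ |
| paraboloid | $k+s\le1$ | parabola |

**The non-admissible surfaces.** These are the central quadric surfaces with $k=3$ and the paraboloids with $k=2$. For them, (5) is the generic hyperplane section of a rational curve of degree six or five. Its coordinates are the functions $(1+t\alpha_i)^{-2}$, together with $t$ in the paraboloid case.

The parametrization is birational, because $\alpha_2^2(1+t\alpha_1)^2-\alpha_1^2(1+t\alpha_2)^2$ has degree one in $t$. By (F2), the group over the field of coefficients is $S_6$ or $S_5$. Passing from $u_i^2$ to $u_i$ is an abelian extension. The ED group therefore contains $A_6$ or $A_5$, and it is not solvable.

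## Appendix B: Cubic Hypersurfaces

We complete Lemma 7. Here $X=\{f=0\}$ is a cubic, and for generic $\ell$ the quartic curve $\Gamma_\ell$ spans a three-dimensional space.

**Reduction to a surface.** Take generic real points $x_1,x_2\in X$. Their normal lines are skew and span a real three-dimensional affine space $\Pi$. A generic line $\ell$ meeting both normals is generic in the sense above, and $\Gamma_\ell$ spans $\Pi$.

Let $b$ be orthogonal to $\Pi$. Then $b\cdot\nabla f$ vanishes on $\Gamma_\ell$, and hence at the three points of $X\cap\ell$. Having degree at most two, it vanishes on $\ell$. These lines fill a dense subset of $\Pi$, so $\nabla f$ is parallel to $\Pi$ at every point of $\Pi$.

The cubic surface $S=X\cap\Pi$ is irreducible, because its component containing $\Gamma_\ell$ meets $\ell$ in three points. Its normals in $\Pi$ are normals of $X$. So for a generic line of $\Pi$, the curve $\Gamma$ of $S$ lies in that of $X$. Lemma 6 gives $d(S)\le4$.

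**The surface.** Let $E$ be a generic real plane section of $S$, of geometric genus $g_E$. Consider the differential $(x-u)\cdot dx$ on its normalization, for generic $u$ in the plane. Its zeros are the critical points, together with one further zero if $E$ has a cusp in the affine plane. Let $\chi\in\{0,1\}$ be the number of such cusps.

At a place at infinity where $x$ has a pole of order $p$, this differential has a pole of order $2p+1$ if the asymptotic direction is not isotropic. Otherwise the order is at least $p+1$. The orders $p$ sum to three, and isotropic places occur in conjugate pairs.

The total pole order is thus at least seven. Equality requires a single place at infinity or a pair of isotropic places. Since
$$4\ge d(S)\ge2g_E-2+7-\chi,$$
the curve $E$ has an affine cusp, and one of these two alternatives holds. Consequently the cubic part $f_3$ of $f|_\Pi$ is either a cube or divisible by $|x|^2$.

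The cusps lie on a real singular line of $S$, which we take to be $y=z=0$ in affine coordinates $(t,y,z)$. Then
$$f|_\Pi=Q_0(y,z)+tQ_1(y,z)+C(y,z),$$
where $C$ is a cubic form and the quadratic form $Q_0+tQ_1$ has rank one for generic $t$. After a linear change of $y$ and $z$, this becomes $(\alpha+\beta t)y^2+C(y,z)$.

The form $f_3=\beta ty^2+C$ has a real singular zero at $(1,0,0)$. A linear form times a definite quadratic form has no such zero. Therefore $f_3$ is a cube, which forces $\beta=0$ and $C=l(y,z)^3$. By irreducibility, $S$ is a cylinder over a semicubical parabola.

**Return to $X$.** The normal directions along $S$ are dense in a projective line. The closure of the Gauss image of $X$ thus contains the line through any two generic points of it, and so it is a linear space $\mathbb P(V)$. Hence $X=X_0\times V^\perp$, where $X_0\subset V$ has a generically finite Gauss map.

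The Gauss map contracts the ruling of $S$ through $x_1$, so this ruling is parallel to $V^\perp$. The direction space of $\Pi$ is spanned by this ruling and the two normals. Projecting to $V$ shows that two generic normals of $X_0$ are coplanar. As in Lemma 7, this is impossible for a cubic unless $\dim V=2$. Then $X_0$ is the projection of $S$, a semicubical parabola. ∎

## Appendix C: Developable Varieties

We complete Case 1 of Lemma 10. Suppose $\mathrm{II}=h\,\eta$ with $h$ of rank one, and suppose $X$ is not a hypersurface of its affine hull. We show that $d\ge5$.

The Gauss map has rank one, and its general fibers are linear [10]. So $X$ is swept out by affine spaces $L_t$ of dimension $m-1$, with $t$ ranging over an algebraic curve. The tangent space $T_t$ is constant along $L_t$. We also write $L_t$ for the direction space. Derivatives of vectors in $L_t$ lie in $T_t$.

Near a generic real $t$, let $e(t)$ be the unit vector of $T_t$ orthogonal to $L_t$. Write
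$$e'=\varphi+\eta_1,\qquad \varphi\in L_t,\quad 0\ne\eta_1\perp T_t,$$
and put $O_t=T_t+\mathbb C\eta_1$.

There is no fixed linear space $E$ with $O_t=L_t+E$ for all $t$. Otherwise derivatives of vectors in $O_t$ would lie in $O_t$. Then $O_t$ would be constant, and $X$ would lie in an affine space of dimension $m+1$. This has two consequences.

1. The vectors $e(t)$ span at least three dimensions, since otherwise their span serves as $E$.
2. An algebraic curve $x(t)\in L_t$ with $x'\cdot e\not\equiv0$ has degree at least three. Indeed $x''\equiv(x'\cdot e)\eta_1$ modulo $T_t$, so if the curve were planar, the direction of its plane would serve as $E$.

Let $h_t=\{v\mid e(t)\cdot v=p(t)\}$ be the hyperplane containing $L_t$, and let $P_t$ be the orthogonal projection onto $L_t$. A point $x\in L_t$ is critical for $v$ exactly when $v\in h_t$ and $x=P_tv$. Thus $\{(t,v)\mid v\in h_t\}$ is birational to $Z$.

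Choose $t_0,t_1$ generic, and let $\ell$ be a generic line in $h_{t_0}\cap h_{t_1}$. Over $\ell$, this birational model has the components $t=t_0$, $t=t_1$, and the curve $v(t)=\ell\cap h_t$.

The first two components map onto the lines $P_{t_0}\ell$ and $P_{t_1}\ell$. These are not points. For example, $L_{t_0}\subseteq\operatorname{span}(e(t_0),e(t_1))$ for generic $t_1$ would contradict statement 1.

The third component maps onto the curve $x(t)=P_tv(t)$, for which
$$x'\cdot e=p'-P_tv(t)\cdot e' .$$
For fixed $t$, the function $v\mapsto p'-P_tv\cdot e'$ is affine on $h_t$, with gradient $-\varphi$. It is not identically zero, because the rulings sweep out a variety of dimension $m$.

The point $v(t)$ is generic in $h_{t_0}\cap h_{t_1}\cap h_t$. So $x'\cdot e\equiv0$ would force
$$0\ne\varphi(t)\in\operatorname{span}\big(e(t_0),e(t_1),e(t)\big)$$
for generic $t_0,t_1,t$. Modulo $e(t)$ and $\varphi(t)$, any two of the vectors $e(t_i)$ would then be dependent. All the $e(t)$ would span a three-dimensional space $E$ containing $\varphi(t)$, and hence also $\eta_1=e'-\varphi$. This would give $O_t=L_t+E$, which is impossible.

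By statement 2, the third curve has degree at least three. A generic hyperplane therefore gives at least $1+1+3$ isolated solutions of (3) on this model, and Lemma 6 yields $d\ge5$. ∎
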